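# Counting the Corners of the Mean–Semivariance Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Markowitz and Zhou (2006) proved that single-period mean–semivariance efficient portfolios exist. They have no closed form, and the exact frontier is computed one corner portfolio at a time. In this paper we count the corners, for $n$ securities and $T$ equally likely scenarios, with short sales either unrestricted or prohibited. For $n\ge3$ and $T\ge 2n-2$, the below-mean frontier can have at least $2^{n-4}T/n$ corners. However, if *arbitrary* returns in $[-1,1]$ are perturbed by independent Gaussian noise of standard deviation $\sigma\le1$, the expected number is $O(n^2T/\sigma)$, up to a logarithmic factor. Only the returns are perturbed, and $n$ may exceed $T$. Neither the exponent of $T$ nor that of $1/\sigma$ can be lowered in a bound polynomial in $n$. Finally, we obtain polynomial bounds, with the optimal exponent of $1/\sigma$, for below-target semivariance and for variance without short sales.

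KEY WORDS: single period, semivariance, efficient frontier, corner portfolio, critical line algorithm, smoothed analysis

# 1 Introduction

Semivariance is an attractive substitute for variance because it does not charge an investor for doing better than expected, but the substitution has a price. When only the budget is constrained, one formula gives the whole mean–variance frontier (Merton 1972), whereas the mean–semivariance frontier must be assembled from pieces. For a finite sample space, Markowitz (1959, Chapter 9) did this with the *critical line algorithm* of Markowitz (1956); see also Markowitz, Todd, Xu and Yamane (1993). The algorithm pivots at each *corner*, where a scenario crosses the benchmark or a security enters or leaves the portfolio. Jin, Markowitz and Zhou (2006) showed that the below-mean frontier exists for all square-integrable returns, even with unlimited short sales. This leaves the question of its size.

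For variance, the number of corners is observed to be small, although no polynomial bound holds in general; see the discussion in cvxcla (2026). Exponential examples are known for related quadratic programs (Gärtner, Jaggi and Maria 2012, Mairal and Yu 2012). Spielman and Teng (2004) explained a similar discrepancy for the simplex method by adding slight noise to an arbitrary input. The closest quadratic result known to us concerns the Lasso, whose relation to the critical line algorithm is described by Schmelzer and Hastie (2026). For $T\ge n$ observations, Li and Singer (2018) bound the number of pieces of the Lasso path by $O(T^{1.1}(n/\sigma)^6)$, in their normalization and at a fixed confidence level. We know of no polynomial bound for semivariance.

The present paper proves that noise of size $\sigma$ reduces the expected number of corners of any below-mean frontier, with short sales unrestricted or prohibited, to $O(n^2T/\sigma)$ up to a logarithmic factor. Three features deserve mention: (1) the dependence on $T$ and $\sigma$ is sharp, up to logarithms and a polynomial in $n$; (2) the constraints stay exact and the means are computed from the perturbed returns, so the noise can be read as ordinary idiosyncratic risk; and (3) there is no rank, conditioning or no-arbitrage assumption. Without noise the number of corners can be exponential, even in the model where the mean–variance frontier has none.

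Technically, the product of the speeds at which a slack and a multiplier vanish at a corner is bounded by the curvature of the frontier. It therefore suffices to show that slacks and multipliers are seldom small. The balancing of length against curvature comes from Huiberts, Lee and Zhang (2023), and its combination with slacks and multipliers from Bach and Huiberts (2025), both for linear programs. Here the scenarios are tied together by the subtraction of the mean, and the constraints carry no noise. We deal with this by deforming the market so that a chosen slack or multiplier grows while the frontier locally stays fixed. The linear dependence on $T$ uses leverage scores and a quantitative form of the coercivity found by Jin, Markowitz and Zhou.

Section 2 formulates the models, and section 3 contains five lemmas. The upper and lower bounds are proved in section 4. Section 5 treats variance and below-target semivariance.

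# 2 Models

There are $n\ge2$ securities and $T\ge3$ equally likely scenarios. The returns form a $T\times n$ matrix $\xi$ with columns $\xi_i$. A prime denotes transposition, $\mathbf 1$ a vector of ones, $e_i$ a coordinate vector, and $|\cdot|$ the Euclidean norm. Put
$$r=\xi'\mathbf 1/T,\qquad A=\mathbf 1r'-\xi ,$$
and let $a_t'$ and $A_i$ be the rows and columns of $A$. For a portfolio $x$, write $s=Ax$, $y=s^+$ and $m=\mathbf 1'y$. Then $\mathbf 1's=0$, and the below-mean semivariance is $|y|^2/T$. The problem is
$$\text{minimize }\ \tfrac12|(Ax)^+|^2\quad\text{subject to}\quad x\in\mathcal C,\ \ r'x=z. \tag{1}$$
In the *unrestricted model*, $\mathcal C=\{x:\mathbf 1'x=1\}$. The *no-shorting model* also requires $x\ge0$.

The minimum is attained when (1) is feasible, and its value $V(z)$ is convex. A feasible $x$ is optimal if and only if, for some multipliers,
$$A'y=\mu\mathbf 1+\lambda r+\nu. \tag{2}$$
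Here $\nu=0$ in the unrestricted model, while $\nu\ge0$ and $\nu'x=0$ in the no-shorting model. The multiplier $\lambda$ is a subgradient of $V$. An equivalent form of (2) is
$$\nu=-\xi'g-\mu\mathbf 1,\qquad g:=y+(\lambda-m)\mathbf 1/T. \tag{3}$$

Apart from its endpoints, the efficient frontier lies over the open interval $Z$, possibly empty, of interior feasible values of $z$ at which the left derivative of $V$ is positive. On $Z$ we have $\lambda>0$, and $S(z):=\sqrt{2V(z)}=|y|$ is positive, increasing and convex.

The *pattern* of an optimal portfolio is $(J,K)$. Here $J=\{t:y_t>0\}$, while $K$ is $\{i:x_i>0\}$ in the no-shorting model and the set of all securities otherwise. By Lemma 3.1 below, for almost every $\xi$ the pattern is a function of $z\in Z$. A *corner* is a point of $Z$ at which this function is not locally constant, and $N$ is the number of corners.

**Assumption (G)** *We have $\xi=\bar\xi+\sigma G$, where $\bar\xi$ is a fixed matrix with entries in $[-1,1]$, $0<\sigma\le1$, and $G$ has independent standard normal entries.*

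Throughout, $\ell=\log(nT/\sigma)$. The letters $C,c$ denote positive absolute constants, which may change from line to line. A dot denotes differentiation in $z$.

# 3 Five Lemmas

Let $A_J$ consist of the rows of $A$ in $J$. Let $B_{JK}$ consist of the columns $K$ of $A_J$, with the row $\mathbf 1'$ appended. Suppose that $|K|\ge2$, the $r_i$ are distinct, and $B_{JK}$ is injective. Then the system
$$A_J'A_Jx=\mu\mathbf 1+\lambda r+\nu,\quad \mathbf 1'x=1,\quad r'x=z,\quad x_{K^c}=0,\quad \nu_K=0 \tag{4}$$
has a unique solution, which is affine in $z$.

Call a scenario *degenerate* if $s_t=0$. In the no-shorting model, call a security degenerate if $x_i=\nu_i=0$. A point with $|K|=1$ is a *vertex*; there are at most $n$ vertices. To *delete* a scenario means to omit its term from the objective, setting $y_t=0$ and leaving $A$ and $r$ unchanged. Minima are still attained after deletion, since a quadratic function bounded below on a nonempty polyhedron attains its infimum (Frank and Wolfe 1956).

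**Lemma 3.1** *For almost every $\xi$, the following hold on $Z$.*

*(i) The optimal portfolio is unique, continuous and piecewise affine, with finitely many pieces. So are the multipliers, away from vertices. This remains true when scenarios are deleted.*

*(ii) Every solution of the optimality conditions has at most one degenerate index.*

*(iii) A corner that is not a vertex is either a* scenario corner, *with $s_t<0$ on one side and $s_t>0$ on the other, or a* security corner, *with $x_i>0$ on one side and $\nu_i>0$ on the other. The rest of the pattern does not change there.*

*Proof.* (i) For a proper subset $J$ of the scenarios, the linear map $\xi\mapsto(A_J,r)$ is onto. So for almost every $\xi$ the $r_i$ are distinct, and each such $B_{JK}$ has maximal rank, both with and without the additional row $r_K'$.

At an optimum, $J$ is proper because $\mathbf 1's=0$. Let $K$ be any set on which $\nu$ vanishes. Since $\lambda>0$, (2) is a nontrivial relation among the $|J|+2$ rows of the enlarged matrix. Hence $|J|+1\ge|K|$, and
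$$B_{JK}\text{ is injective whenever }\nu_K=0. \tag{5}$$
Two optimal portfolios have the same $y$, by strict convexity of $|\cdot|^2$. Applying (5) at their midpoint shows that they coincide.

The optimality conditions describe a finite union of polyhedra. Thus $x(z)$ is affine on each of finitely many relatively closed intervals covering $Z$. Away from vertices, two coordinates of (2) in $K$ determine $\mu$ and $\lambda$, and hence $\nu$. Deleting scenarios affects none of this.

(ii) Fix $K$ and two indices, of which $j$ are securities and $2-j$ are scenarios. We bound the dimension of the semialgebraic set of $\xi$ for which both can be degenerate.

Choose $x$, $\lambda>0$ and the return vector $p=\xi x$. These have $|K|-1$, $1$ and $T-2+j$ degrees of freedom. They determine $g$, which is nonzero since $\mathbf 1'g=\lambda$. Now $\xi$ must satisfy $\xi x=p$. By (3), it must also satisfy $g'\xi d=0$ for every $d$ with $\mathbf 1'd=0$ that is supported on $K$ and the $j$ securities. These $T+|K|+j-1$ linear equations are independent, because $\mathbf 1'x=1$. The total dimension is at most $Tn-1$, so the set is null.

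(iii) By continuity, only a degenerate index can change status. Suppose it is a scenario $t$. If $s_t\le0$ on both sides, the optimum locally solves (4) for $(J,K)$. If $s_t\ge0$ on both sides, it solves (4) for $(J\cup\{t\},K)$. In either case $s_t$ is affine, has one sign, and vanishes at an interior point. It is then identically zero, and there is no corner.

Suppose the index is a security $i$. If $\nu_i=0$ on both sides, the same argument, using (5) for $K\cup\{i\}$, gives $x_i=0$ on both sides. If $x_i=0$ on both sides, there is no corner. $\square$

At a scenario or security corner, the superscript $(0)$ marks the side on which $s_t<0$ or $x_i>0$, and $(1)$ marks the other side. For $t\in J$, the *leverage score* $h_t$ is the $t$-th diagonal entry of the orthogonal projection onto the column space of $A_J$. Thus $0\le h_t\le1$ and $\sum_{t\in J}h_t\le n$.

**Lemma 3.2** *At a scenario corner and at a security corner, respectively,*
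$$0<|\dot s_t^{(0)}\dot s_t^{(1)}|\le h_t^{(1)}S\ddot S^{(1)},\qquad 0<|\dot x_i^{(0)}\dot\nu_i^{(1)}|\le S\ddot S^{(1)}.$$
*In both cases $\ddot V$ is discontinuous at the corner.*

*Proof.* Differentiating (4) shows that $\dot x$ minimizes $|A_Jd|^2$ over the vectors $d$ supported on $K$ with $\mathbf 1'd=0$ and $r'd=1$. The minimum is $\dot\lambda=\ddot V=\dot S^2+S\ddot S$. By (2), every such $d$ satisfies $y'Ad=\lambda=S\dot S$. If $\Pi$ is the projection orthogonal to $y$, it follows that
$$S\ddot S=|\Pi A_J\dot x|^2=\min_d|\Pi A_Jd|^2. \tag{6}$$

On each side of the corner, multiply the differentiated first equation of (4) by the velocity $\dot x$ of the other side. Subtraction gives
$$S(\ddot S^{(1)}-\ddot S^{(0)})=\dot\lambda^{(1)}-\dot\lambda^{(0)}=\begin{cases}\dot s_t^{(0)}\dot s_t^{(1)}&\text{at a scenario corner},\\ -\dot x_i^{(0)}\dot\nu_i^{(1)}&\text{at a security corner}.\end{cases}$$
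Both expressions are positive by Lemma 3.1(iii). Since $\ddot S^{(0)}\ge0$, it only remains to obtain the factor $h_t^{(1)}$.

At a scenario corner, let $p=\Pi A_{J^{(1)}}\dot x^{(0)}$. This vector lies in the column space of $A_{J^{(1)}}$, because $y$ does. Hence $p_t^2\le h_t^{(1)}|p|^2$. As $y_t=0$, (6) yields
$$S\ddot S^{(0)}=|p|^2-p_t^2\ge(1-h_t^{(1)})\,S\ddot S^{(1)}.\qquad\square$$

Under Assumption (G), put
$$M=1+\max_{t,i}|G_{ti}|,\qquad \gamma=\min_{i\ne j}|r_i-r_j|,\qquad \Theta=12M+\log(1+4M/\gamma).$$
Then $|A_{ti}|\le2M$ and $P(\gamma\le\varepsilon)\le n^2\sqrt T\varepsilon/\sigma$. Consequently, for each fixed finite $p$, the $L^p$ norms of $M$ and $\Theta$ are $O(\sqrt\ell)$ and $O(\ell)$. With $\Delta=r_{\max}-r_{\min}$, define the weight
$$w(z)=\begin{cases}(\Delta+|z-r_{\min}|)^{-1}&\text{in the unrestricted model},\\ 1+\dot S/\sqrt T&\text{in the no-shorting model}.\end{cases}$$

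**Lemma 3.3** *With or without deleted scenarios,*
$$\int_Z\frac{w}{|x|_1}\,dz\le4M,\qquad \int_Z\frac{\ddot S}{w}\,dz\le\sqrt T\,\Theta .$$

*Proof.* For $i,j\in K$, equation (2) gives
$$|\mu+\lambda r_i|\le2M\sqrt T\,S,\qquad \dot S\,|r_i-r_j|\le4M\sqrt T. \tag{7}$$
In the no-shorting model, $|x|_1=1$, the length of $Z$ is at most $2M$, and $S\le2M\sqrt T$. This proves the first bound. The second integral is at most $\sqrt T\log(1+4M/\gamma)$, by (7) and the monotonicity of $\dot S$.

In the unrestricted model, let $\zeta=(z-r_{\min})/\Delta$. Then $|x|_1\ge\max(1,|\zeta|)$, so the first integral is at most $2\int(1+|\zeta|)^{-2}d\zeta=4$. By (7), $\int_Z\Delta\ddot S\,dz\le4M\sqrt T$. Since $S^2=\mu+\lambda z$, we have
$$(z-r_{\min})\dot S-S=-(\mu+\lambda r_{\min})/S.$$
This function is bounded in absolute value by $2M\sqrt T$. Its derivative is $(z-r_{\min})\ddot S$, and it is monotone on each side of $r_{\min}$. Thus $\int_Z|z-r_{\min}|\ddot S\,dz\le8M\sqrt T$. $\square$

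The next lemma quantifies coercivity. As in Jin, Markowitz and Zhou (2006), the zero mean is what makes the downside control the whole position.

**Lemma 3.4** *Assume (G) and $T\ge2n+2$. There is a random variable $\Lambda$ with $(E\Lambda^2)^{1/2}\le Cn^{3/2}/\sigma$ such that $T|x|_1\le\Lambda\,\mathbf 1'(Ax)^+$ for all $x\in\mathbb R^n$.*

*Proof.* Choose $k=\lfloor T/(2n+2)\rfloor$ disjoint blocks of $2n+2$ scenarios. Within block $j$, let $d_{ij}$ be the Euclidean distance from $\xi_i$ to the span of $\mathbf 1$ and the other columns. Given those columns, $d_{ij}^2/\sigma^2$ stochastically dominates a $\chi^2_{n+2}$ variable. Hence $Ed_{ij}^{-2}\le1/(n\sigma^2)$. Moreover,
$$2\cdot\mathbf 1'(Ax)^+=|Ax|_1\ge|x_i|\sum_jd_{ij}\ge|x_i|\,k^2\Big/\sum_jd_{ij}^{-1}.$$
Take $\Lambda=2Tk^{-2}\sum_{i,j}d_{ij}^{-1}$ and apply Minkowski's inequality. $\square$

**Lemma 3.5** *Assume (G). Let $v$ be a smooth vector field on an open set $D\subset\mathbb R^{T\times n}$, whose flow $\Phi_\tau$ exists and maps $D$ into $D$ for all $\tau\ge0$. Let $\psi$ be continuous, with $\psi\circ\Phi_\tau\ge\tau/2$ on $D$ for $0\le\tau\le1$. Let $f\ge0$ be continuous, continuously differentiable along the flow, and such that $E[f;D]<\infty$. Set*
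$$\mathcal Lf=\partial_vf+f\operatorname{div}v-f\langle G,v\rangle/\sigma ,$$
*where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Then for $0<\varepsilon\le1/2$,*
$$E[f;D\cap\{\psi<\varepsilon\}]\le2\varepsilon\,E[|\mathcal Lf|;D].$$

*Proof.* Let $p$ be the density of $\xi$ and $j_\tau$ the Jacobian of $\Phi_\tau$. The $\tau$-derivative of $((fp)\circ\Phi_\tau)j_\tau$ is $((p\,\mathcal Lf)\circ\Phi_\tau)j_\tau$. Integrating and changing variables gives
$$E[f;D]-E[f;\Phi_{2\varepsilon}D]\le\int_0^{2\varepsilon}E[|\mathcal Lf|;\Phi_\tau D]\,d\tau .$$
The right side is at most $2\varepsilon E[|\mathcal Lf|;D]$, and $\{\psi<\varepsilon\}$ does not meet $\Phi_{2\varepsilon}D$. $\square$

# 4 Main Results

We begin with the upper bound.

**Theorem 4.1** *Under Assumption (G), in both the unrestricted and the no-shorting model,*
$$EN\le C\,\frac{n^2T}{\sigma}\,\log^{3/2}\frac{nT}{\sigma}.$$

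*Proof.* Let $N_1$ and $N_2$ count the scenario and security corners, so that $N\le N_1+N_2+n$. Summing over the corners of the respective type, define
$$X_1=\sum\frac{w}{|\dot s_t^{(0)}|},\quad Y_1=\sum\frac{h_t^{(1)}S\ddot S^{(1)}}{w|\dot s_t^{(1)}|},\quad X_2=\sum\frac{w}{|\dot x_i^{(0)}|},\quad Y_2=\sum\frac{S\ddot S^{(1)}}{w|\dot\nu_i^{(1)}|}.$$
Lemma 3.2 and two applications of the Cauchy–Schwarz inequality give
$$EN_j\le(EX_j\cdot EY_j)^{1/2},\qquad j=1,2. \tag{8}$$

For a fixed scenario or security, each sum has the form $\sum f/|\dot\psi|$, where $\psi$ vanishes at the corner and is positive on the relevant side. Integrating over short intervals next to the corners and using Fatou's lemma, we get
$$E\sum\frac f{|\dot\psi|}\le\liminf_{\varepsilon\downarrow0}\frac1\varepsilon E\int f\,1_{\{0<\psi<\varepsilon\}}\,dz. \tag{9}$$
The integral need only cover those $z\in Z$ at which no index is degenerate.

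For fixed $z$ and $(J,K)$ with $|K|\ge2$, let $D=D(z,J,K)$ be the open set of markets satisfying the following conditions:

- the $r_i$ are distinct, $A_J$ has maximal rank, and $B_{JK}$ is injective;
- the solution of (4) has $\lambda>0$, $s_J>0$ and $s_I<0$, where $I=J^c$;
- in the no-shorting model, $x_K>0$ and $\nu_{K^c}>0$.

For almost every $\xi$, each $z$ needed in (9) belongs to exactly one such pattern, and $\xi\in D$ implies $z\in Z$. Suppose Lemma 3.5 applies on every relevant $D$. Summing over patterns and integrating in $z$ then bounds (9) by $2E\int_Z|\mathcal Lf|\,dz$. In each application below, Lemmas 3.3 and 3.4 give $E[f;D]<\infty$ for almost every $z$.

We shall use two observations. First, on $D$ the quantities $x,\mu,\lambda,\nu,S,\ddot S,w$ depend only on $r$ and $A_J'A_J$. Second, a variation $\delta A$ with zero column sums corresponds to $\delta\xi=-\delta A$ and leaves $r$ fixed.

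The level sets of $(r,A_J)$ are parallel affine spaces, which we call fibres. Their directions are the $|I|\times n$ matrices $W$ with zero column sums. On this space the map $W\mapsto Wxp'$ has trace $(|I|-1)p'x$. Finally, $q:=s^-/m$ is a probability vector with support $I$.

*Step 1: the bound on $X_1$.* Suppose first that $T\ge2n+2$. For $t\in I$, take
$$\delta A=-m(e_t-q)x'/|x|^2,\qquad \psi=q_t,\qquad f=w/m.$$
This flow fixes $r$ and $A_J$, and hence $f$. It moves $q$ to $e_t+e^{-\tau}(q-e_t)$. So it stays in $D$, and $\psi\circ\Phi_\tau\ge1-e^{-\tau}$, as Lemma 3.5 requires.

The divergence is $-(|I|-1)$, and $|\langle G,v\rangle|\le2mM|x|_1/|x|^2\le2mnM/|x|_1$. By Lemma 3.4,
$$|\mathcal Lf|\le\frac w{|x|_1}\Big(\Lambda+\frac{2nM}\sigma\Big).$$
Summing over $t$ and using Lemma 3.3 yields
$$EX_1\le Cn^{3/2}T\ell/\sigma. \tag{10}$$

For smaller $T$ we argue differently. At a corner of scenario $t$, some other scenario $u$ has $s_u<0$. On side $(0)$ near that corner, the frontier and its portfolios agree with those of the problem in which $t$ and $u$ are deleted. That problem is determined by the sum of rows $t,u$ of $\xi$ and by the remaining rows.

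Given these data, for the solution $x$ of the deleted problem at $z$, the variable $a_t'x$ is normal with variance $\sigma^2|x|^2/2$. Its density is at most $\sqrt n/(\sigma|x|_1)$. Applying (9) and Lemma 3.3 for each pair $(t,u)$, we obtain, for every $T$,
$$EX_1\le CT^2\sqrt{n\ell}/\sigma. \tag{11}$$
This implies (10) when $T<2n+2$.

*Step 2: the bound on $Y_1$.* Let $\eta=y/S$. For $t\in J$, take
$$\Omega=e_t\eta'-\eta e_t',\qquad \delta A=\Omega A-q\,\mathbf 1'\Omega A,\qquad \psi=\eta_t,\qquad f=h_t\ddot S/w.$$
The first term of $\delta A$ rotates the rows in $J$. The second restores the column sums, using the rows in $I$. Thus $r$ and $A_J'A_J$ are fixed. Along the flow,
$$\delta\eta=e_t-\eta_t\eta,\qquad \delta s_I=-q_I\,\delta m.$$
It follows that $\eta_J$ stays positive, $\eta_t\ge\tanh\tau$, and $q$ is constant. Hence $s_I=-mq_I$ stays negative. The matrix $A_J$ moves in a compact orbit and determines the change in $A_I$. So the flow exists for all $\tau\ge0$ and stays in $D$.

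To find the divergence, write $\Omega=\sum_{u\in J\setminus\{t\}}\eta_u\Omega_u$, where $\Omega_u=e_te_u'-e_ue_t'$. Each linear field $A_J\mapsto\Omega_uA_J$ is divergence-free, and the derivative of $\eta_u$ along it is $-\eta_t$. The rows in $J$ therefore contribute $-(|J|-1)\eta_t$. Since $q_I=-A_Ix/m$, the fibre contributes
$$(|I|-1)\,\mathbf 1'\Omega Ax/m=(|I|-1)(S/m-\eta_t).$$
Therefore
$$\operatorname{div}v=(|I|-1)S/m-(T-2)\eta_t.$$

Both $S/m$ and $\eta_t$ are at most $1$. Both are also at most $2M\sqrt T|x|_1/m$, since $|y|_\infty\le2M|x|_1$ and $m\le\sqrt TS$. Hence $|\operatorname{div}v|\le2M\sqrt T\Lambda$, where we set $\Lambda=\sqrt n$ if $T<2n+2$.

The absolute values of the entries of $\delta A$ sum to at most $8nM\sqrt T$, so $|\langle G,v\rangle|\le8nM^2\sqrt T$. The projection $R$ onto the column space of $A_J$ satisfies $\delta R=\Omega R-R\Omega$ and $R\eta=\eta$. Thus $\partial_vh_t=2\eta_t(1-h_t)$. Using $\sum h_t\le n$, we find
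$$\sum_{t\in J}|\mathcal Lf|\le\frac{\ddot S}w\sqrt T\Big(2+2nM\Lambda+\frac{8n^2M^2}\sigma\Big).$$
Lemma 3.3 and Hölder's inequality give $EY_1\le Cn^{5/2}T\ell^2/\sigma$. With (8) and (10), this proves
$$EN_1\le Cn^2T\ell^{3/2}/\sigma,$$
which settles the unrestricted model. The remaining steps concern the no-shorting model.

*Step 3: the bound on $X_2$.* For $i\in K$, take $v=\xi-\xi_i\mathbf 1'$, $\psi=x_i$ and $f=w$. The flow replaces each column $\xi_j$ by $\xi_i+e^\tau(\xi_j-\xi_i)$.

In the new market, the portfolio $e_i+e^{-\tau}(x-e_i)$ has the same return vector as $x$ had. It satisfies (3) with multipliers $\mu,\lambda,e^\tau\nu$. The rank conditions are preserved, and the means remain distinct. So the flow stays in $D$, fixes $w$, and gives $\psi\ge1-e^{-\tau}$. Here
$$\mathcal Lf=w\Big[T(n-1)-\langle G,G-G_i\mathbf 1'\rangle-\langle G,\bar\xi-\bar\xi_i\mathbf 1'\rangle/\sigma\Big].$$
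The bracket depends on neither $z$ nor the pattern. Its first two terms together have mean zero and variance $3T(n-1)$. Its last term has mean zero and variance at most $4nT/\sigma^2$. Summing over $i$ and using Lemma 3.3 gives $EX_2\le Cn^{3/2}\sqrt{T\ell}/\sigma$.

*Step 4: the bound on $Y_2$.* Take $\psi=\nu_i/S$ and $f=\ddot S/w$ in (9). Where $\nu_i>0$, the frontier agrees with that of the market without security $i$, which is independent of $\xi_i$. Compute $g,\mu,S$ in that market and condition on it. Then $-\xi_i'g-\mu$ is normal with variance $\sigma^2|g|^2$. Since $|J|\le T-1$,
$$|g|^2\ge|y-m\mathbf 1/T|^2=S^2-m^2/T\ge S^2/T. \tag{12}$$
The conditional probability that $0<-\xi_i'g-\mu<\varepsilon S$ is therefore at most $\varepsilon\sqrt T/\sigma$. Lemma 3.3, applied to the smaller markets, gives $EY_2\le CnT\ell/\sigma$.

By (8), $EN_2\le Cn^{5/4}(T\ell)^{3/4}/\sigma$. The theorem follows. $\square$

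**Remark 4.1** The critical line algorithm passes from one corner to the next in polynomially many arithmetic operations. Without short sales it starts from the security with the highest mean, so its expected number of operations under (G) is polynomial in $n$, $T$ and $1/\sigma$. The same holds in the unrestricted model once an optimal portfolio for one $z\in Z$ is given.

**Remark 4.2** By conditioning, $\bar\xi$ may be any random matrix with entries in $[-1,1]$ that is independent of $G$. The theorem thus covers frontiers estimated from a factor model with bounded systematic returns and independent $N(0,\sigma^2)$ residuals, whatever the distribution and serial dependence of the factors.

We turn to the lower bound. The construction folds an interval repeatedly. Folding is used for linear programs by Ben-Tal and Nemirovski (2001), and for a smoothed lower bound by Huiberts, Lee and Zhang (2023). Here the semivariance itself makes the folds, without inequality constraints.

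**Theorem 4.2** *Let $n\ge3$ and $T\ge2n-2$. There is a matrix $\bar\xi$ with entries in $[-1,1]$ such that, in both models,*
$$N\ge2^{n-4}T/n$$
*for almost every $\xi$ with $\max_{t,i}|\xi_{ti}-\bar\xi_{ti}|\le c\,2^{-n}n^{-4}$. Consequently, under (G) with $\sigma=c\,2^{-n}n^{-4}(\log T)^{-1/2}$ for a suitable $c$,*
$$EN\ge\frac{T}{C\sigma n^5\sqrt{\log T}}.$$

*Proof.* Put $k=n-2$ and $\delta=2^{-k}/(40k)$. For $0\le j\le k$, let
$$\beta_j=2^{k-j}\delta,\qquad U_j=(1+4(k-j))\beta_j,\qquad c_j=U_j+4\beta_j.$$
Then $U_{j-1}=2c_j$, $\sum_{j\ge0}U_j\le1/4$ and $\sum_{j\ge1}\beta_j\le1/40$.

Describe a portfolio by its first $k+1$ weights $u=(u_0,\dots,u_k)$. Because of the budget equation, every affine function of $u$ is given by a row vector acting on $x$. Consider the $2k+2$ rows
$$\varphi_{j,\pm1}=\pm(u_{j-1}-c_j)-u_j\quad(1\le j\le k),$$
$$\varphi_0=1+u_0+\sum_{j\ge1}\beta_ju_j,\qquad \varphi_*=-\varphi_0+2\sum_{j\ge1}u_j.$$
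They sum to zero. Let $\bar A$ contain $L=\lfloor T/(2k+2)\rfloor$ copies of each, with zero rows added to make $T$ rows. Let $\bar r'x=u_0$ and $\bar\xi=\mathbf 1\bar r'-\bar A$. The entries of $\bar\xi$ lie in $[-3,3]$. This suffices, since dividing all returns by $3$ does not change $N$.

*An efficient portfolio for every choice of signs.* Fix $\omega\in\{-1,1\}^k$. Set $\pi_k=\delta$ and $\pi_j=\beta_j+\omega_{j+1}\pi_{j+1}$ for $1\le j<k$. Backward induction gives $\delta\le\pi_j\le2\beta_j-\delta$. For $\theta\in[1,2]$, define
$$u_k=\delta,\qquad u_{j-1}=c_j+\omega_j(u_j+\theta\pi_j).$$
Another induction gives $\delta\le u_j\le U_j$. Hence $\varphi_0(u)\in[1,5/4]$, and by continuity we may choose $\theta$ so that $\theta=\varphi_0(u)$. At this point,
$$\varphi_{j,\omega_j}=\theta\pi_j\ge\delta,\qquad \varphi_{j,-\omega_j}=-2u_j-\theta\pi_j\le-\delta,\qquad \varphi_*\le-\tfrac12.$$
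Put $\kappa=\theta(1+\omega_1\pi_1)\in[1/2,2]$ and
$$\bar H=\frac1{2L}|(\bar Ax)^+|^2-\kappa\,\bar r'x.$$
The recursion for $\pi$ and the choice of $\kappa$ say precisely that $\nabla\bar H(u)=0$.

*Stability.* On the cube $\{u+d:|d|_\infty\le\delta/4\}$, all portfolio weights are positive. Each $\varphi$ keeps its sign there and has absolute value at least $\delta/2$. Thus $\bar H(u+d)-\bar H(u)=Q(d)/2$, where
$$Q(d)=\Big(d_0+\sum_{j\ge1}\beta_jd_j\Big)^2+\sum_{j\ge1}(\omega_jd_{j-1}-d_j)^2.$$
We have $|d|_\infty\le|d_0|+\sqrt{kQ}$ and $|d_0|\le\sqrt Q+|d|_\infty/2$. Hence $Q(d)\ge|d|_\infty^2/(16k)$.

Now perturb each return by at most $\rho\le1$, and let $H$ be the corresponding function. Since $T/L\le8k$, each partial derivative of $H-\bar H$ is at most $Ck\rho$ in absolute value on the cube. On its boundary,
$$H(u+d)-H(u)\ge\frac{\delta^2}{512k}-Ck^2\rho\,\delta .$$
This is positive if $\rho\le c\delta/k^3$. The convex function $H$ then has a global minimizer inside the cube. That portfolio solves (1) in both models, for its own mean, with $\lambda=L\kappa>0$. For small $c$, every copy of every $\varphi$ has its original sign there.

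*Counting.* For almost every such market we have found $2^k$ distinct points of $Z$. Between consecutive ones, at least $2L$ scenarios change sign. By Lemma 3.1(ii), each change occurs at a different corner. Hence
$$N\ge2L(2^k-1)\ge2^{n-4}T/n.$$
Finally, $\max|G_{ti}|\le3\sqrt{\log T}$ with probability at least $1/2$. This gives the bound on $EN$. $\square$

**Remark 4.3** No bound of the form $\mathrm{poly}(n,\ell)\,T^\alpha\sigma^{-\beta}$ can hold with $\alpha<1$: fix $n$ and let $T\to\infty$. Nor can one hold with $\beta<1$: take $T=2n-2\to\infty$. By Lemma 3.2, all but at most $n$ corners are breaks in $\ddot V$, so the lower bound applies to any method that lists the quadratic pieces of the frontier. We do not know the optimal power of $n$ in Theorem 4.1.

# 5 Extensions to Variance and Below-Target Semivariance

We now change the risk measure, keeping the definitions of $Z$ and $N$.

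- For *variance*, the objective is $\frac12|Ax|^2$. We take $y=Ax$, let $J$ contain all scenarios, and impose no sign or degeneracy conditions on $s$. Then $m=0$, and (3) holds as written.
- For *below-target semivariance* with a fixed target $b\in[-1,1]$, we use (1) with $A=b\mathbf 1\mathbf 1'-\xi$ and the same $r$. Then (3) holds with $g=y+\lambda\mathbf 1/T$ and with $\mu-bm$ in place of $\mu$.

In both cases $|g|\ge S>0$, which improves (12).

The proof of Lemma 3.1 needs one addition, because $J$ may contain all scenarios. In that event, (3) is a nontrivial relation among the rows of $\xi$ and $\mathbf 1'$, restricted to $K$. For almost every $\xi$ this forces $|K|\le T$. Any $T-1$ rows of $A$ together with $\mathbf 1'$ are then injective on $\mathbb R^K$, so (5) holds. The rest of that proof, and the proofs of Lemmas 3.2 and 3.3, are unchanged.

Steps 3 and 4 also carry over. With $|g|\ge S$, Step 4 gives $EY_2\le Cn\sqrt T\ell/\sigma$. For both risk measures, therefore,
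$$EN_2\le Cn^{5/4}T^{1/2}\ell^{3/4}/\sigma. \tag{13}$$

**Theorem 5.1** *Under Assumption (G), the no-shorting mean–variance frontier satisfies*
$$EN\le Cn^{5/4}T^{1/2}\ell^{3/4}/\sigma,$$
*whether or not the covariance matrix is singular. The exponent of $1/\sigma$ cannot be lowered in a bound polynomial in $n$, $T$ and $\ell$.*

*Proof.* There are no scenario corners, so the upper bound follows from (13).

For the lower bound, add $2k$ securities with weights $v_{j,\pm1}$ to the construction in Theorem 4.2. Use the rows $\varphi_0$ and $\varphi_{j,\pm1}+v_{j,\pm1}$, together with their negatives. Keep $\bar r'x=u_0$. Thus $n=3k+2$ and $T=4k+2$.

Given $\omega$, take the same $u$, and set $v_{j,\omega_j}=0$ and $v_{j,-\omega_j}=2u_j+\theta\pi_j$. The remaining budget weight is at least $1/8$. At this portfolio, the gradient of $\bar H=\frac14|\bar Ax|^2-\kappa u_0$ vanishes along the face $\{v_{j,\omega_j}=0\text{ for all }j\}$. Its partial derivatives in the excluded weights are $\theta\pi_j\ge\delta$.

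On the face, its Hessian form is
$$Q(d)+\sum_{j\ge1}(\tilde d_j-\omega_jd_{j-1}-d_j)^2\ge|(d,\tilde d)|_\infty^2/(81k),$$
where $\tilde d_j$ is the increment of $v_{j,-\omega_j}$. For perturbations of size $\rho\le c\delta/k^3$, the earlier cube argument gives a minimizer on the face within distance $\delta/4$. The excluded partial derivatives there are at least $\delta/2-Ck\rho>0$, so this minimizer is optimal on the whole simplex.

We obtain $2^k$ different supports on the frontier. Hence $EN\ge2^{k-2}$ for $\sigma=c\,2^{-k}k^{-5}$. $\square$

**Theorem 5.2** *Under Assumption (G), for every $b\in[-1,1]$, the below-target semivariance frontier satisfies, in both the unrestricted and the no-shorting model,*
$$EN\le Cn^{5/4}T^{9/4}\ell^{5/4}/\sigma.$$
*Already for $b=0$, the exponent of $1/\sigma$ cannot be lowered in a bound polynomial in $n$, $T$ and $\ell$.*

*Proof.* Security corners are covered by (13). Between consecutive security corners or vertices, $K$ is constant. For fixed $K$, the values of $z$ at which $J$ contains all scenarios form an interval, because the solution of (4) is affine. So at most $2(N_2+n+1)$ scenario corners adjoin such an interval.

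At every other scenario corner, some scenario $u$ has $s_u<0$. Restrict $X_1$ and $Y_1$ to these corners. The proof of (11) then applies unchanged.

To bound $Y_1$, fix $u$ and apply Step 2 to the problem with $u$ deleted, so that $D$ imposes no condition on $s_u$. In the vector field, replace $q$ by $e_u$. The other rows outside $J$ do not move, and the flow stays in $D$. The fibre now contributes nothing to the divergence, so $|\operatorname{div}v|\le T$. Consequently,
$$\sum_{t\in J}|\mathcal Lf|\le\frac{\ddot S}w\Big(2\sqrt T+nT+\frac{8n^2M^2\sqrt T}\sigma\Big).$$
Using Lemma 3.3 and summing over $u$ gives $EY_1\le Cn^2T^{5/2}\ell^2/\sigma$. The upper bound follows from (8) and (11).

For the lower bound, replace $\varphi_*$ by $\varphi_*-u_0$ in the proof of Theorem 4.2, and put $\bar\xi=-\bar A$. Then $\bar r'x=Lu_0/T$. Replace $\kappa$ by $\kappa T/L$ in $\bar H$ and $H$. The function $\bar H$ is unchanged on each cube, and the partial derivatives of $H-\bar H$ are still bounded by $Ck\rho$. The rest of that proof applies. $\square$

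**Remark 5.1** The powers of $n$ and $T$ in this section are not claimed to be optimal. Theorem 5.2 loses in $T$ because deviations from a fixed target need not sum to zero, so Lemma 3.4 is unavailable.
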